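\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{The exact range of Cram\'er--Petrov expansions for bounded stationary
sequences with polynomial $\phi$-mixing rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Cram\'er--Petrov expansions for the tails of sums of bounded stationary
$\phi$-mixing sequences with positive limiting variance. If $\phi(k)=O(k^{-\beta})$
with $\beta>0$, the expansion holds for $x=o(n^{\beta/(2\beta+2)})$, where $n^\beta$
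is replaced by $n^\beta/\ln n$ when $2\beta$ is an integer. For every $\beta$ an example
shows that this range cannot be enlarged, whatever series is used. If
$\sum_k\phi(k)/\sqrt k<\infty$, the logarithm of the ratio to the normal tail is
$O((1+x^3)/\sqrt n)$ for $0\le x\le c\sqrt n$, and the quantile coupling is as accurate
as for independent summands. Under matching conditions on the variations, the expansions
extend to functions of $\phi$-mixing sequences and to chains with complete connections.

\medskip\noindent\textbf{R\'esum\'e.}
Nous \'etablissons des d\'eveloppements de Cram\'er--Petrov pour les suites stationnaires
born\'ees et $\phi$-m\'elangeantes dont la variance limite est strictement positive, et nous
d\'eterminons leur zone optimale pour chaque vitesse polynomiale de m\'elange.
\end{abstract}

\section{Introduction}
Let $(X_i)_{i\in\mathbf Z}$ be a stationary sequence of bounded centered random variables,
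put $S_n=\sum_{i=1}^nX_i$, and suppose that
\begin{equation}\label{var}
 \lim_{n\to\infty}\frac1n\,\E S_n^2=\sigma^2\in(0,\infty).
\end{equation}
When the $X_i$ are independent, the theorem of Cram\'er \cite{C38}, in the form due to
Petrov (see \cite[Chapter VIII]{P75} and \cite[Chapter 2]{SS91}), gives a constant $c>0$
such that, for large $n$ and $0\le x\le c\sqrt n$,
\begin{equation}\label{cramer}
 \ln\frac{\PP(S_n\ge x\sigma\sqrt n)}{1-\Phi(x)}
 =nQ\Big(\frac x{\sqrt n}\Big)+O\Big(\frac{1+x}{\sqrt n}\Big).
\end{equation}
Here $Q(t)=t^2/2-\Lambda^*(\sigma t)=O(t^3)$, and $\Lambda^*$ is the Legendre transform of
$\lambda\mapsto\ln\E e^{\lambda X_0}$. In particular the tail is asymptotically normal for
$x=o(n^{1/6})$. In larger ranges it is described by a Taylor polynomial of $Q$.

For dependent sequences, Dedecker et al.\ \cite{DMPU09} established the moderate deviation
principle under $\mathbf L^\infty$ conditions on $\E[S_n|\F_0]$ and $\E[S_n^2|\F_0]$. These hold
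for $\phi$-mixing sequences with $\sum_k\phi(k)/\sqrt k<\infty$. In the same framework
Fan \cite{F19} bounded the ratio in (\ref{cramer}). For mixing rates $O(k^{-\beta})$ with
$\beta>1$, he obtained normal tails in a range which is at most $o(n^{1/14}/\sqrt{\ln n})$,
and a quantile coupling with accuracy at best $n^{-1/6}\ln n$. Logarithmic ranges, under
weaker moment assumptions, were treated in \cite{GB77,WZ08,CM14}. For exponential mixing
rates the method of cumulants is available \cite{SS91}. Rio \cite{R96} proved the
Berry--Esseen bound of order $n^{-1/2}$ when $\sum_kk\phi(k)<\infty$.

The closest result to ours is due to Jirak \cite[Theorem 2.3]{J26}. He considers functions
of an i.i.d.\ sequence, possibly unbounded, whose physical dependence coefficients in an
exponential Orlicz norm are summable against $k^{\mathfrak a}$, with $\mathfrak a>1/2$.
He proves an expansion with a polynomial built from the limiting cumulants, for
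$x=O(n^{\mathfrak a/\max\{4,2\mathfrak a+2\}})$, and shows that this range is sharp. His
proof uses the independent innovations, through $m$-dependent approximation and a
Berry--Esseen bound under the conjugate measure.

Our aim is to find how much of (\ref{cramer}) follows from a mixing rate alone, with no
Markov property and no independent innovations. For $\phi(k)=O(k^{-\beta})$ the answer is the
range $x=o(z_n)$, where
\begin{equation}\label{zn}
 z_n=n^{\beta/(2\beta+2)}\ \text{ if }2\beta\notin\mathbf N,\qquad
 z_n=(n^\beta/\ln n)^{1/(2\beta+2)}\ \text{ if }2\beta\in\mathbf N.
\end{equation}
This is valid and optimal for every $\beta>0$, logarithm included. The classical range
$o(n^{1/6})$ and the classical error term hold under $\sum_k\phi(k)/\sqrt k<\infty$, the
rate used in \cite{DMPU09} for the moderate deviation principle.

The proof uses no change of measure. We replace blocks of the sum, one at a time, by
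independent variables with the same limiting cumulants. The conditional law of a block
depends too strongly on the past to be compared directly with such a variable $Y_m$. We
therefore compare $S_{2m}$ with $S_m+Y_m$, so that the influence of the past cancels
(Lemma \ref{core}). The error has the order of the mixing coefficient at distance $m$, and
a stopping time argument avoids the logarithms that truncation would produce
(Lemma \ref{nolog}). The replacement scheme goes back to Lindeberg, the contraction in
Lemma \ref{core} is that of Zolotarev's ideal metrics \cite{Z97}, and the induction in
Proposition \ref{be} is of the kind used by Bolthausen \cite{B82} and Rio \cite{R96}.

Section \ref{sec2} contains the statements and some comments, Section \ref{sec3} two
applications, and Section \ref{sec4} all the proofs.

\section{Main results}\label{sec2}
Let $(\eps_i)_{i\in\mathbf Z}$ be a stationary sequence with values in a Polish space. Put
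$\F_k=\sigma(\eps_i,i\le k)$ and
\[
 \phi(k)=\sup\big\{\|\PP(B|\F_0)-\PP(B)\|_\infty:\ B\in\sigma(\eps_i,i\ge k)\big\}.
\]
Let $X_k=H(\eps_k,\eps_{k-1},\dots)$ be bounded and centered. Let $(R_k)_{k\ge1}$ be a
nonincreasing sequence such that $X_0$ is within $\mathbf L^\infty$-distance $R_k$ of a
measurable function of $(\eps_{1-k},\dots,\eps_0)$. If $(X_i)$ is itself $\phi$-mixing, we
take $\eps_i=X_i$ and $R_k=0$. Set
\[
 \eta(1)=1,\qquad \eta(k)=\phi(k)+\sqrt k\,R_k\quad(k\ge2).
\]
For an integer $p\ge2$ consider the condition
\begin{equation*}
 \sum_{k\ge1}k^{p/2-2}\eta(k)<\infty,\tag{$\mathrm C_p$}
\end{equation*}
and define, for $t\ge1$,
\[
 \Delta_p(t)=\sum_{k\ge1}\frac{\eta(k)}k
 \min\Big\{\Big(\frac kt\Big)^{(p-2)/2},\Big(\frac kt\Big)^{(p-1)/2}\Big\}.
\]
Under $(\mathrm C_p)$ both $\Delta_2(t)$ and $\Delta_p(t)$ tend to $0$ as $t\to\infty$.

Write $\Gamma_j(n)$ for the $j$-th cumulant of $S_n$. When the limits
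$\gamma_j=\lim_n\Gamma_j(n)/n$ exist for $2\le j\le p$, let $\Lambda_p^*$ be the local Legendre
transform near $0$ of $\sum_{j=2}^p\gamma_j\lambda^j/j!$. Let $Q_p$ be the Taylor polynomial of
order $p$ of $t^2/2-\Lambda_p^*(\sigma t)$. Thus
\[
 Q_2=0,\qquad Q_3(t)=\frac{\gamma_3}{6\sigma^3}t^3,\qquad
 Q_4(t)=Q_3(t)+\frac{\gamma_4\sigma^2-3\gamma_3^2}{24\sigma^6}t^4 .
\]
Constants may depend on $p$ and on the process, but never on $n$ or $x$.

\begin{theorem}\label{main}
Assume (\ref{var}) and $(\mathrm C_p)$ for some integer $p\ge2$. Then
$\gamma_2,\dots,\gamma_p$ exist, and there are $c,C>0$ such that for all large $n$ and
$0\le x\le c\sqrt n$, with $t=n/(1+x)^2$,
\begin{equation}\label{mainineq}
 \bigg|\ln\frac{\PP(S_n\ge x\sigma\sqrt n)}{1-\Phi(x)}-nQ_p\Big(\frac x{\sqrt n}\Big)\bigg|
 \le C\Big(\Delta_2(t)+(1+x)^2\Delta_p(t)\Big).
\end{equation}
The same holds for $\PP(S_n\le-x\sigma\sqrt n)$, with $Q_p(-x/\sqrt n)$. In both statements
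$\sigma\sqrt n$ may be replaced by $(\E S_n^2)^{1/2}$.
\end{theorem}

\begin{corollary}\label{poly}
Assume (\ref{var}) and $\eta(k)=O(k^{-\beta})$ for some $\beta>0$. Let
$p=\lceil2\beta\rceil+1$, and let $z_n$ be given by (\ref{zn}). Then for large $n$ and
$0\le x\le c\sqrt n$ the left-hand side of (\ref{mainineq}) is at most
\[
 C\bigg(\frac{1+x}{\sqrt n}+\Big(\frac{1+x}{z_n}\Big)^{2\beta+2}\bigg).
\]
In particular, with $Q=Q_p$, uniformly for $0\le x=o(z_n)$,
\begin{equation}\label{exp}
 \PP(S_n\ge x\sigma\sqrt n)=\big(1-\Phi(x)\big)\exp\big\{nQ(x/\sqrt n)\big\}\big(1+o(1)\big).
\end{equation}
\end{corollary}

No other choice of $Q$ gives a larger range.

\begin{theorem}\label{sharp}
For every $\beta>0$ there is a bounded centered stationary sequence $(X_i)$ which satisfies
(\ref{var}), whose own mixing coefficients satisfy $\phi(k)=O(k^{-\beta})$, and which has the
following property. For every $\delta>0$ and every function $Q$ of class $C^\infty$ near $0$
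with $Q(t)=O(t^3)$, relation (\ref{exp}) fails to hold uniformly for $0\le x\le\delta z_n$.
\end{theorem}

Condition $(\mathrm C_3)$ reads
\begin{equation}\label{c3}
 \sum_{k\ge1}\frac{\phi(k)}{\sqrt k}<\infty\quad\text{and}\quad\sum_{k\ge1}R_k<\infty .
\end{equation}
It is the second sufficient condition for the moderate deviation principle in
\cite[Proposition 12]{DMPU09}. It already yields the error term of the independent case.

\begin{corollary}\label{classical}
Assume (\ref{var}) and (\ref{c3}). Then for large $n$ and $0\le x\le c\sqrt n$,
\[
 \bigg|\ln\frac{\PP(\pm S_n\ge x\sigma\sqrt n)}{1-\Phi(x)}\bigg|\le C\,\frac{1+x^3}{\sqrt n}.
\]
\end{corollary}

\begin{remark}
We add a few comments.
\begin{enumerate}
\item Under $\phi(k)=O(k^{-1/2})$ the optimal range of normal tails is
$o(n^{1/6}(\ln n)^{-1/3})$. So Corollary \ref{classical} does not extend to this rate.
\item If $\eta$ decreases faster than every power, then for each $\alpha<1/2$ relation
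(\ref{exp}) holds for $x\le n^\alpha$ with a suitable $Q_p$. We do not determine the exact
range in that case.
\item The general theorem of \cite{F19} involves only two conditional moments. Our assumption
concerns the whole future of $(\eps_i)$, and we make no claim under those weaker hypotheses.
\end{enumerate}
\end{remark}

As in Mason and Zhou \cite{MZ12}, the tail estimates give a quantile coupling inequality.

\begin{theorem}\label{quant}
Assume (\ref{var}) and (\ref{c3}). Let $Z$ be standard normal, and let $\widehat S_n$ be the
quantile of order $\Phi(Z)$ of the law of $S_n$, so that $\widehat S_n$ has the law of $S_n$.
Then for all $n\ge1$,
\[
 |\widehat S_n-\sigma\sqrt n\,Z|\le C(1+Z^2).
\]
\end{theorem}

In particular, the Wasserstein distance of any finite order between $S_n/(\sigma\sqrt n)$ and
$Z$ is $O(n^{-1/2})$. For the order two under faster mixing, see Hafouta and Lepp\"anen
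\cite{HL26}.

\section{Applications}\label{sec3}
\subsection{Functions of $\phi$-mixing sequences}
Suppose that $|H(x)-H(y)|\le R_k$ whenever the first $k$ coordinates of $x$ and $y$ agree, as in
\cite[Section 3.2]{F19}. Corollary \ref{poly} gives at once the following ranges.

\begin{proposition}
Assume (\ref{var}), $\phi(k)=O(k^{-\beta})$ and $R_k=O(k^{-\beta-1/2})$ for some $\beta>0$. Then
$\PP(S_n\ge x\sigma\sqrt n)/(1-\Phi(x))\to1$ uniformly for $0\le x=o(n^{1/6})$ if $\beta>1/2$,
and uniformly for $0\le x=o(n^{\beta/(2\beta+2)})$ if $\beta<1/2$.
\end{proposition}

\subsection{Chains with complete connections}
Let $(\eps_i)$ be stationary with values in a finite alphabet, and suppose that
$\PP(\eps_1=a|\F_0)=\pi(a|\eps_0,\eps_{-1},\dots)$ with $\inf\pi>0$. Let $v_k$ be the supremum of
$|\pi(a|x)-\pi(a|y)|$ over all $a$ and all $x,y$ whose first $k$ coordinates agree. Let $H$ and
$R_k$ be as in the previous subsection.

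\begin{proposition}\label{chains}
Assume (\ref{var}).
\begin{description}
\item[{[i]}] If $\sum_k(v_k+R_k)<\infty$, the conclusions of Corollary \ref{classical} and
Theorem \ref{quant} hold.
\item[{[ii]}] If $v_k+R_k=O(k^{-\alpha})$ with $\alpha>1/2$, the conclusion of
Corollary \ref{poly} holds with $\beta=\alpha-1/2$.
\end{description}
\end{proposition}

\section{Proofs of theorems and corollaries}\label{sec4}
We write $\E_k=\E[\,\cdot\,|\F_k]$, $S_I=\sum_{i\in I}X_i$, and $a\lesssim b$ for $a\le Cb$. The
letter $G$ denotes a standard normal variable independent of everything else. Conditional
expectations are computed with regular conditional laws. \emph{The letters $l,l',m,r,M$ always
denote powers of two, and sums over them run over powers of two.}

\subsection{Preliminary lemmas}
Until the end of Section \ref{secmain} we assume (\ref{var}) and $(\mathrm C_p)$. Put
\[
 \eta^*(m)=\sum_{l\le m}(l/m)^p\eta(l).
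\]
Then $\eta^*(m)\ge m^{-p}$, and $\eta^*(l)\le(m/l)^p\eta^*(m)$ for $l\le m$. Exchanging the
summations, and using the monotonicity of $\phi$ and $R_k$, we get
\begin{equation}\label{star}
 \sum_l\eta^*(l)\min\big\{(l/t)^{(j-2)/2},(l/t)^{(j-1)/2}\big\}\lesssim\Delta_j(t),
 \qquad j\in\{2,p\}.
\end{equation}
Moreover $\Delta_j(t)\ge t^{-(j-1)/2}$, and
$\Delta_j(t')\le\Delta_j(t)\le(t'/t)^{(j-1)/2}\Delta_j(t')$ for $t\le t'$.

\begin{lemma}\label{expmom}
For every $K>0$, \
$\sup_n\big\|\E_0\exp\{K\max_{k\le n}|S_k|/\sqrt n\}\big\|_\infty<\infty$.
\end{lemma}
\begin{proof}
We have $\phi(k)\to0$ and $R_k=O(k^{-1/2})$. Fix $k_0$ with $\phi(k_0)\le1/8$. For $k\le n$, the
sum $S_k$ is within $k_0\|X_0\|_\infty+\sum_{i\le n}R_i\lesssim\sqrt n$ of a function of
$(\eps_i)_{i>k_0}$. By (\ref{var}) and Chebyshev's inequality, there is a constant $a$ such that
$\PP(|S_k|>a\sqrt n\,|\F_0)\le1/4$ for all $k\le n$. Conditioning at the first time when $|S_k|$
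exceeds $2a\sqrt n$ gives $\PP(\max_{k\le n}|S_k|>2a\sqrt n\,|\F_0)\le1/3$. Restarting at
successive such times,
\[
 \PP\Big(\max_{k\le n}|S_k|>j(2a+\|X_0\|_\infty)\sqrt n\,\Big|\F_0\Big)\le3^{-j}.
\]
This proves the lemma for some $K>0$. For a larger $K$, split $(0,n]$ into a bounded number of
shorter intervals and condition successively.
\end{proof}

Fix a power of two $N\ge\max\{8,p+1\}$. The constants in Lemmas \ref{gap}--\ref{cum} may depend
on $N$. An \emph{$m$-vector} is a random vector $Z=m^{-1/2}(S_{I_1},\dots,S_{I_N})$, where the
$I_i\subset(0,\infty)$ are integer intervals, possibly empty, of length at most $m$. Let
$\mathcal P$ be the set of polynomials in $N$ variables, of degree at most $N$, whose
coefficients have absolute sum at most $1$. Define
\[
 \theta(m)=\sup\|\E_0P(Z)-\E P(Z)\|_\infty ,
\]
where $P\in\mathcal P$ and $Z$ is an $m$-vector with all its intervals in $(m,\infty)$. By
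Lemma \ref{expmom}, $\theta$ is bounded, and so are the conditional moments and cumulants of
order at most $N$ of all $m$-vectors. Joint cumulants are denoted by $\kappa$.

\begin{lemma}\label{gap}
Let $j\le N$ and $L\ge1$, and let $I_1,\dots,I_j$ be intervals of length at most $Ll$.

(a) If they all lie in $(0,\infty)$ and one lies in $(Nl,\infty)$, then
\[
 \|\kappa(S_{I_1},\dots,S_{I_j}|\F_0)-\kappa(S_{I_1},\dots,S_{I_j})\|_\infty
 \lesssim L^Nl^{j/2}\theta(l).
\]

(b) If two of them are separated by $Nl$ integers, then
$|\kappa(S_{I_1},\dots,S_{I_j})|\lesssim L^Nl^{j/2}\theta(l)$.
\end{lemma}
\begin{proof}
In case (b), translate so that the separating integers are those of $(0,Nl]$. Cut all the
intervals along the cells $(il,(i+1)l]$ and expand by multilinearity. This gives at most
$(L+1)^N$ cumulants of $j$ pieces. In each of them one piece lies to the right of $Nl$, so some
cell $(k,k+l]\subset(0,Nl]$ contains no piece.

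Let $U$ and $V$ be the vectors of the sums, divided by $\sqrt l$, over the pieces to the left and
to the right of this cell. By conditioning on $\F_k$, the mixed moments of $(U,V)$ differ by
$O(\theta(l))$ from those of $(U,V')$, where $V'$ is an independent copy of $V$. This is true
both unconditionally and given $\F_0$. Cumulants are polynomials in these bounded moments, so
they too differ by $O(\theta(l))$. The joint cumulant of $(U,V')$, conditional or not, vanishes if
$U$ is nonempty, which is always so in case (b). If $U$ is empty it equals $\kappa(V)$.
\end{proof}

\begin{lemma}\label{nolog}
We have $\theta(m)\lesssim\eta^*(m)$.
\end{lemma}
\begin{proof}
We shall choose large numbers $K$, $B$ and a power of two $L$. The constants $C,C_1$ in this
proof do not depend on them. Let $\rho(m)$ be the infimum of the numbers $\rho$ with the following
property: for every $m$-vector $Z$ and $P\in\mathcal P$, there is a function $\Psi$ of
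$(\eps_i)_{i>-m/2}$ such that
\[
 |\Psi|\le B\quad\text{and}\quad\|\E_0[P(Z)-\Psi]\|_\infty\le\rho .
\]
Taking $\Psi=0$ shows that $\rho$ is bounded. By stationarity, for $m\ge2$,
\begin{equation}\label{thetarho}
 \theta(m)\le2B\phi(m/2)+2\rho(m).
\end{equation}

Let $m\ge NL$ and $l=m/(NL)$, and fix $Z$ and $P$. Write $Z_J$ for the vector obtained by
intersecting the intervals of $Z$ with $J$. Define $\widetilde Z$ and $\widetilde Z_J$ in the same
way, with each $X_i$ replaced by its approximation by a function of
$(\eps_{i-m/2+1},\dots,\eps_i)$. In the maximum norm,
$|Z_J-\widetilde Z_J|\le\sqrt2\,\eta(m/2)\le C$. Let $\tau$ be the first $k$ such that
$|\widetilde Z_{(0,k]}|>K$. Lemma \ref{expmom} gives $\PP(\tau<\infty|\F_0)\le Ce^{-K}$.

On $\{\tau=\infty\}$ set $Z^*=\widetilde Z$ and $\Psi=P(\widetilde Z)$, so that $|\Psi|\le K^N$.
On $\{\tau=k\}$ set $Z^*=z+V+W$, where
\[
 z=\widetilde Z_{(0,k]},\qquad V=Z_{(k,k+Nl]},\qquad W=Z_{(k+Nl,\infty)} .
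\]
Then $|z|\le2K$ for large $K$, and $\|\E_0|P(Z)-P(Z^*)|\|_\infty\le C\eta(m/2)$.

It remains to define $\Psi$ on $\{\tau=k\}$. For a multi-index $\alpha$ with $1\le|\alpha|\le N$,
multilinearity and Lemma \ref{gap}(a) give
\[
 \kappa_\alpha(V+W|\F_k)=\kappa_\alpha(V|\F_k)+c_\alpha+O(L^N\theta(l)),
\]
where $c_\alpha=\kappa_\alpha(V+W)-\kappa_\alpha(V)$ is nonrandom and bounded by $C$. For any
random vector $\xi$ with $N$ moments,
$\E P(z+\xi)=[\exp\{\sum_\alpha\kappa_\alpha(\xi)\partial^\alpha/\alpha!\}P](z)$. So the polynomial
$P_k=\exp\{\sum_\alpha c_\alpha\partial^\alpha/\alpha!\}P$ has coefficients bounded by $C$, and
\[
 \E_kP(z+V+W)=\E_kP_k(z+V)+O(K^NL^N\theta(l)).
\]
Now $V'=\sqrt L\,V$ is an $(m/L)$-vector translated by $k$, and
\[
 P_k(z+V)=P_k(z)+\sum_{1\le|\alpha|\le N}
 \frac{\partial^\alpha P_k(z)}{\alpha!}\,L^{-|\alpha|/2}(V')^\alpha .
\]
Define $\Psi$ on $\{\tau=k\}$ by replacing each $(V')^\alpha$ here with a variable bounded by $B$,
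as provided by the definition of $\rho(m/L)$ translated by $k$.

The resulting $\Psi$ is a function of $(\eps_i)_{i>-m/2}$, and $|\Psi|\le C_1K^N(1+B/\sqrt L)$. Take
$B=2C_1K^N$, and let $L$ be the least power of two with $L\ge B^2$. Then $|\Psi|\le B$. Summing the
errors over $k$, we obtain
\[
 \rho(m)\le C\eta(m/2)+Ce^{-K}K^NL^N\big(\theta(l)+\rho(m/L)\big).
\]
Since $L$ grows polynomially with $K$, we can fix $K$ so large that, by (\ref{thetarho}), the
function $u=\theta+\rho$ satisfies
\[
 u(m)\le C'\eta^*(m)+\tfrac14(NL)^{-p}\big(u(m/(NL))+u(m/L)\big),\qquad m\ge NL,
\]
for some constant $C'$. Both $\eta^*(m/(NL))$ and $\eta^*(m/L)$ are at most $(NL)^p\eta^*(m)$. By
induction, $u\lesssim\eta^*$.
\end{proof}

Put $g_j(m)=(\Gamma_j(2m)-\Gamma_j(m))/m$, and write $\kappa_j$ for the $j$-th cumulant.

\begin{lemma}\label{cum}
For $1\le j\le N$ and all integers $k\in[2m,4m]$,
\begin{align}
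 \|\kappa_j(S_{2m}|\F_0)-\kappa_j(S_m|\F_0)-mg_j(m)\|_\infty&\lesssim m^{j/2}\eta^*(m),\label{cum1}\\
 |\Gamma_j(k)-\Gamma_j(k-m)-mg_j(m)|&\lesssim m^{j/2}\eta^*(m),\label{cum2}\\
 |g_j(2m)-g_j(m)|&\lesssim m^{j/2-1}\eta^*(m).\label{cum3}
\end{align}
For $2\le j\le p$, the limit $\gamma_j$ exists and equals $\lim_mg_j(m)$.
\end{lemma}
\begin{proof}
We may suppose that $m\ge N$. Apply Lemmas \ref{gap} and \ref{nolog} with $l=m/N$. The difference
$\kappa_j(S_{2m}|\F_0)-\kappa_j(S_m|\F_0)$ is a sum of conditional cumulants which contain
$S_{(m,2m]}$, and this gives (\ref{cum1}). Next split $(0,k]$ at $k-2m$ and $k-m$. By stationarity,
the expression in (\ref{cum2}) is the sum of the joint cumulants which contain both the first and
the third part. This gives (\ref{cum2}). Adding the cases $k=3m$ and $k=4m$ gives (\ref{cum3}).

By (\ref{star}), $\sum_mm^{p/2-1}\eta^*(m)<\infty$, so $g_j(m)$ converges for $j\le p$. Call
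\emph{descent} the procedure which repeatedly replaces an integer $k\ge2$ by $k-m$, where
$2m\le k<4m$. It uses each $m$ at most twice. Summing (\ref{cum2}) along the descent from $n$ to
$1$ shows that $\Gamma_j(n)/n\to\lim_mg_j(m)$.
\end{proof}

For $j=2$ the same argument and (\ref{star}) give
\begin{equation}\label{varrate}
 |\E S_n^2-\sigma^2n|+\sum_{m\le n}m|g_2(m)-\sigma^2|
 \lesssim\sum_l\min\{l,n\}\,\eta^*(l)\lesssim n\Delta_2(n).
\end{equation}

The next lemma is the main step. For $f\in C^{N+1}(\mathbf R)$ let
\[
 [f]_m=\max_{1\le j\le N+1}\ \sup_s\ m^{j/2}e^{-|s|/\sqrt m}|f^{(j)}(s)| .
\]

\begin{lemma}\label{core}
Given $C_0$, the following holds if $N$ is large enough. Let $Y_l$, $l_0\le l\le m$, be centered
variables independent of $(\eps_i)$, with $\E e^{|Y_l|/\sqrt l}\le C_0$, such that $Y_{2l}$ has the
law of the sum of two independent copies of $Y_l$. Write $ly_j$ for the $j$-th cumulant of $Y_l$,
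and set
\[
 e(l)=\eta^*(l)+\max_{2\le j\le N}l^{1-j/2}|y_j-g_j(l)| .
\]
Then, with a constant which depends on $(Y_l)$ and $l_0$ only through $C_0$,
\[
 \big\|\E_0[f(S_{2m})-f(S_m+Y_m)]\big\|_\infty
 \lesssim[f]_m\Big((l_0/m)^p+\sum_{l_0\le l\le m}(l/m)^pe(l)\Big).
\]
\end{lemma}
\begin{proof}
Put $T_lf=\E_0[f(S_{2l})-f(S_l+Y_l)]$. Call $f$ \emph{$l$-flat} if $f^{(j)}(0)=0$ for
$0\le j\le N$ and $l^{(N+1)/2}|f^{(N+1)}(s)|\le e^{|s|/\sqrt l}$. By integration, such a function
satisfies $l^{j/2}|f^{(j)}(s)|\le e^{|s|/\sqrt l}$ for all $0\le j\le N+1$. Let $d(l)$ be the
supremum of $\|T_lf\|_\infty$ over $l$-flat functions. Lemma \ref{expmom} gives a constant $C_1$,
\emph{independent of $N$}, such that
\[
 \E_0e^{|S_{2l}|/\sqrt l}+\E_0e^{|S_l+Y_l|/\sqrt l}\le C_1 .
\]
In particular $d(l_0)\le C_1$.

By (\ref{cum1}), the first $N$ conditional cumulants of $S_{2l}/\sqrt l$ and of
$(S_l+Y_l)/\sqrt l$ differ by $O(e(l))$. They are bounded, so the first $N$ conditional moments
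also differ by $O(e(l))$. Splitting $f$ into its Taylor polynomial and a remainder, we get
\begin{equation}\label{taylor}
 \|T_lf\|_\infty\le Ce(l)\max_{1\le j\le N}l^{j/2}|f^{(j)}(0)|
 +d(l)\sup_sl^{(N+1)/2}e^{-|s|/\sqrt l}|f^{(N+1)}(s)| .
\end{equation}
Now let $f$ be $2l$-flat. Then (\ref{taylor}) gives
\begin{equation}\label{shift}
 |T_l(f(s+\cdot))|\le\big(Ce(l)+2^{-(N+1)/2}d(l)\big)e^{|s|/\sqrt l}.
\end{equation}
By continuity, this holds almost surely for all $s$ simultaneously. If $Y_l'$ is an independent
copy of $Y_l$, then
\[
 T_{2l}f=\E_0[f(S_{4l})-f(S_{3l}+Y_l')]+\E_0[f(S_{3l}+Y_l')-f(S_{2l}+Y_l+Y_l')].
\]
In the first term, condition on $\F_{2l}$ and use (\ref{shift}) with $s=S_{2l}$. In the second,
condition on $\F_l$ and $Y_l'$, and use it with $s=S_l+Y_l'$. This yields
\[
 d(2l)\le C_1\big(Ce(l)+2^{-(N+1)/2}d(l)\big).
\]
Choose $N$ with $C_12^{-(N+1)/2}\le2^{-p}$, iterate from $l_0$ to $m$, and apply (\ref{taylor})
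with $l=m$.
\end{proof}

We shall apply Lemma \ref{core} twice, each time with a constant $C_0$ that does not depend on
$N$. We fix $N$ large enough for both applications. Put
\[
 b(r)=\sum_{l\le r}(l/r)^{1/2}\eta^*(l),\qquad a(r)=b(r)^2+\sum_{l\le r}(l/r)\eta^*(l).
\]
By (\ref{star}), $\sum_l\eta^*(l)<\infty$, and $(r/n)^{1/2}b(r)\lesssim\Delta_2(n)$ for $r\le n$.
It follows that
\begin{equation}\label{ab}
 \sum_rb(r)<\infty,\qquad a(r)\lesssim b(r),\qquad
 \sum_{r\le n}\Big(a(r)\Big(\frac rn\Big)^{1/2}+b(r)\Big(\frac rn\Big)^{3/2}\Big)\lesssim\Delta_2(n).
\end{equation}

\begin{lemma}\label{gauss}
For large $r$, let $G_r=(rg_2(r))^{1/2}G$ and $c_r=rg_3(r)/6$. Then $|c_r|\lesssim r^{3/2}b(r)$ and
\[
 \big\|\E_0[f(S_{2r})-(f+c_rf''')(S_r+G_r)]\big\|_\infty\lesssim a(r)[f]_r .
\]
\end{lemma}
\begin{proof}
Put $v=g_2(r)$, which lies in $[\sigma^2/2,2\sigma^2]$ for large $r$, and $\chi=g_3(r)/v$. By
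(\ref{cum3}), $|\chi|\lesssim\sqrt r\,b(r)$. Let $(Y_t)$ be a compensated Poisson process with
jumps $\chi$ and variance $vt$, or a Brownian motion with variance $vt$ if $\chi=0$. Then
$y_j=v\chi^{j-2}$. Let $l_0$ be the least power of two with $l_0\ge\max\{1,\chi^2\}$. We have
$l_0/r\lesssim b(r)^2$, so $l_0\le r$ for large $r$. Also $\E e^{|Y_l|/\sqrt l}\le2e^{2\sigma^2}$
for $l\ge l_0$.

Sum (\ref{cum3}) between $l$ and $r$ for $j=2,3$, and between $1$ and $l$ for $j\ge4$. For
$l_0\le l\le r$ this gives
\[
 e(l)\lesssim\sum_{l\le l'\le r}(l'/l)^{1/2}\eta^*(l')+\frac{\chi^2}l+\sum_{l'\le l}(l'/l)\eta^*(l').
\]
As $p\ge2$, Lemma \ref{core} gives $\|\E_0[f(S_{2r})-f(S_r+Y_r)]\|_\infty\lesssim a(r)[f]_r$.

To pass from $Y_r$ to $G_r$, let $\mathcal A$ be the generator of $Y$ and
$Z_t=Y_t+\sqrt{v(r-t)}\,G$. Then
\[
 \frac d{dt}\,\E f(s+Z_t)=\E\big(\mathcal Af-\tfrac v2f''\big)(s+Z_t)
 =\frac{v\chi}6\,\E f'''(s+Z_t)+O\big(\chi^2r^{-2}e^{|s|/\sqrt r}[f]_r\big).
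\]
The first equality, applied to $f'''$, shows that
$\E f'''(s+Z_t)-\E f'''(s+G_r)=O(|\chi|r^{-2}e^{|s|/\sqrt r}[f]_r)$. Integrating over $[0,r]$, we get
\[
 \E f(s+Y_r)=\E(f+c_rf''')(s+G_r)+O\big(b(r)^2e^{|s|/\sqrt r}[f]_r\big).
\]
Take $s=S_r$ and use Lemma \ref{expmom}.
\end{proof}

\subsection{A conditional estimate for one block}
In the proof of Theorem \ref{main}, the last block of the sum serves to smooth the indicator of a
half-line. This requires the following nonuniform bound.

\begin{proposition}\label{be}
Almost surely, for all $n\ge1$ and $u\in\mathbf R$,
\[
 \big|\PP(S_n\ge u|\F_0)-\Phi\big(-u/(\sigma\sqrt n)\big)\big|\lesssim\Delta_2(n)\,e^{-|u|/\sqrt n}.
\]
\end{proposition}
\begin{proof}
Denote the difference by $A_n(u)$, and let $D(n)=\|\sup_ue^{|u|/\sqrt n}|A_n(u)|\|_\infty$. By
Lemma \ref{expmom}, $D$ is bounded. Fix a large power of two $r_0$, and let $n$ be large compared
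with $r_0$. Implied constants will not depend on $r_0$. Put
\[
 D^*=\max_{n/2\le k<n}D(k),\qquad w=e^{-|u|/\sqrt n},\qquad\tau^2=\Gamma_2(r_0),
\]
and let $r_1$ be the power of two in $(n/8,n/4]$. For $r_0\le r\le r_1$ set
\[
 F_r(s)=\Phi\big((s-u)/\sqrt{\Gamma_2(r)}\big),\qquad n_r=n+r_0-r,\qquad U_r=\E_0F_r(S_{n_r}).
\]

\emph{From $U_{r_0}$ to $U_{r_1}$.} Let $r<r_1$ and $k=n_r-2r$. Both $k$ and $n_{2r}=k+r$ lie in
$[n/2,n)$. We have $\E F_r(s+G_r)=F_{2r}(s)$ and $[F_r(s+\cdot)]_r\lesssim e^{-|s-u|/\sqrt r}$. So
Lemma \ref{gauss}, applied given $\F_k$, shows that
\[
 |U_r-U_{2r}|\lesssim a(r)\,\E_0e^{-|S_k-u|/\sqrt r}+r^{3/2}b(r)\,|\E_0F_{2r}'''(S_{n_{2r}})| .
\]
For $n/2\le k'<n$ and a bounded Lipschitz function $h$, integration by parts gives
\[
 |\E_0h(S_{k'})-\E h(\sigma\sqrt{k'}\,G)|\le D^*\int|h'(s)|e^{-|s|/\sqrt n}ds .
\]
For $h(s)=e^{-|s-u|/\sqrt r}$ the integral is $O(w)$, and the Gaussian expectation is
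$O((r/n)^{1/2}w)$. For $h=F_{2r}'''$ the integral is $O(r^{-3/2}w)$. In this case the Gaussian
expectation is the third derivative of a normal distribution function with variance of order $n$,
so it is $O(n^{-3/2}w)$. Summing over $r$ and using (\ref{ab}),
\begin{equation}\label{U1}
 |U_{r_0}-U_{r_1}|\lesssim\Big(D^*\sum_{r\ge r_0}b(r)+\Delta_2(n)\Big)w .
\end{equation}

\emph{Evaluation of $U_{r_1}$.} Run the descent from $n_{r_1}$ until the index is less than $2r_0$.
At each step replace $S_k$ by $S_{k-m}+G_m$, with a new independent normal variable. The current
test function is always $F(s)=\Phi((s-u)/\sqrt V)$ with $V$ of order $n$. Hence
\[
 [F(s+\cdot)]_m\lesssim(m/n)^{1/2}e^{-|s-u|/\sqrt n},\qquad
 |F'''(s)|\lesssim n^{-3/2}e^{-|s-u|/\sqrt n}.
\]
By Lemmas \ref{gauss} and \ref{expmom}, the step costs
$O(a(m)(m/n)^{1/2}+b(m)(m/n)^{3/2})w$. Removing the remaining terms costs $O(r_0n^{-1/2}w)$.

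The final variance $V$ is $\Gamma_2(1)+\sum_{m<r_1}mg_2(m)$ plus the terms $mg_2(m)$ of the descent.
The lengths $m$ involved add up to $n+O(r_0)$, and each occurs at most three times. By
(\ref{varrate}), $|V-\sigma^2n|\lesssim r_0+n\Delta_2(n)$. With (\ref{ab}) we obtain
\begin{equation}\label{U2}
 \big|U_{r_1}-\Phi\big(-u/\sqrt{\sigma^2n+\tau^2}\big)\big|\lesssim r_0\Delta_2(n)\,w .
\end{equation}

\emph{Removal of the smoothing.} Note that
$\E A_n(u+\tau G)=U_{r_0}-\Phi(-u/\sqrt{\sigma^2n+\tau^2})$, where the expectation is over $G$ only.
The conditional tail is monotone, so $A_n(u-s)\ge A_n(u)-C\tau n^{-1/2}w$ for $0\le s\le4\tau$.
Separating the events $|G|\le2$ and $|G|>2$, we get, when $\tau/\sqrt n$ is small and $A_n(u)\ge0$,
\[
 \E A_n(u-2\tau+\tau G)\ge0.95\,A_n(u)-C\tau n^{-1/2}w-0.1\,D(n)w .
\]
If $A_n(u)<0$, argue symmetrically with $u+2\tau$. Together with (\ref{U1}) and (\ref{U2}), this gives
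\[
 D(n)\le CD^*\sum_{r\ge r_0}b(r)+Cr_0\Delta_2(n).
\]
Choose $r_0$ so that the coefficient of $D^*$ is at most $1/2$. Since
$\Delta_2(k)\le\sqrt2\,\Delta_2(n)$ for $k\ge n/2$, induction on $n$ shows that $D/\Delta_2$ is bounded.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{secmain}
The limits $\gamma_j$ exist by Lemma \ref{cum}.

\emph{Step 1: a comparison random walk.} Gauss quadrature provides a law with $p+1$ atoms whose first
$p$ moments are those of $G$. The Vandermonde matrix is invertible, so all nearby moment vectors are
obtained by changing the weights slightly. Hence, for a large fixed power of two $l_0$, some bounded
variable has mean $0$, variance $1$ and cumulants $l_0^{1-j/2}\gamma_j/\sigma^j$ for $3\le j\le p$.
Multiply it by $\sigma\sqrt{l_0}$. For $k$ divisible by $l_0$, let $Y_k$ be the sum of $k/l_0$
independent copies of the result, independent of $(\eps_i)$. Then $y_j=\gamma_j$ for $2\le j\le p$,
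and $\E e^{|Y_k|/\sqrt k}$ is bounded.

Sum (\ref{cum3}) from $l$ to $\infty$ for $j\le p$, and from $1$ to $l$ for $j>p$. By (\ref{star}),
$e(l)\lesssim\Delta_p(l)\le(m/l)^{(p-1)/2}\Delta_p(m)$ for $l\le m$. So Lemma \ref{core} gives
\begin{equation}\label{onestep}
 \|\E_0[f(S_{2m})-f(S_m+Y_m)]\|_\infty\lesssim\Delta_p(m)[f]_m,\qquad m\ge l_0 .
\end{equation}

Suppose for now that $l_0$ divides $n$. Put $y=x\sigma\sqrt n$ and $T(s)=\PP(Y_n\ge s)$. Apply
(\ref{cramer}) to $Y_n$. The Taylor polynomial of order $p$ of the corresponding function $Q$ depends
only on the first $p$ cumulants, so
\begin{equation}\label{iid}
 \ln\frac{T(y)}{1-\Phi(x)}=nQ_p\Big(\frac x{\sqrt n}\Big)+O\big(t^{-1/2}+(1+x)^2t^{-(p-1)/2}\big).
\end{equation}
This error is dominated by the right-hand side of (\ref{mainineq}). Formula (\ref{cramer}) also shows,
for small $c$, that $T(s)\le Ce^{C(1+x)(s'-s)/\sqrt n}\,T(s')$ whenever $s\le s'$ and
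$0\le s'\le2(1+x)\sigma\sqrt n$. (For $s<0$ use $T(s)\le1\lesssim T(0)$.)

Let $M$ be the largest power of two not exceeding $\delta t$. We fix $\delta\le1/2$ so small that, for
such $s$ and $s'$,
\begin{equation}\label{reg}
 T(s)\lesssim e^{(s'-s)/(8\sqrt M)}\,T(s').
\end{equation}
By taking $c$ small and $n$ large, we can make $M$ larger than any given constant. Put
\[
 \omega=\Delta_2(M)+\frac nM\Delta_p(M).
\]
This has the order of the right-hand side of (\ref{mainineq}). It therefore suffices to prove
\begin{equation}\label{goal}
 |\ln\PP(S_n\ge y)-\ln T(y)|\lesssim\omega .
\end{equation}

\emph{Step 2: slowly varying test functions.} Let $\mathcal W$ be the class of positive functions
$f\in C^{N+1}$ such that
\[
 M^{j/2}|f^{(j)}(s+s')|\le Ke^{|s'|/(2\sqrt M)}f(s)\qquad(0\le j\le N+1,\ \ s,s'\in\mathbf R).
\]
It is stable under translations and under averages of translates. Set
\[
 f_0(s)=\Phi\Big(\frac s{\sigma\sqrt M}\Big),\qquad
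 w_1(s)=\frac1{1+e^{-s/(2\sqrt M)}},\qquad w_2(s)=\frac1{1+e^{-s/(4\sqrt M)}} .
\]
Note that $f_0\lesssim w_1$. We fix $K$, depending only on $\sigma$ and $N$, so that $w_1$, $w_2$ and
$w_1+f_0$ belong to $\mathcal W$. We claim that
\begin{equation}\label{soft}
 |\ln\E f(S_k)-\ln\E f(Y_k)|\lesssim\omega,\qquad f\in\mathcal W,\quad k\in\{n-M,n\}.
\end{equation}
For $i\le k$ divisible by $l_0$, let $f_{[i]}(s)=\E f(s+Y_{k-i})$, which belongs to $\mathcal W$. If
$i\ge2M$, then (\ref{onestep}), applied given $\F_{i-2M}$, yields
\[
 |\E f_{[i]}(S_i)-\E f_{[i-M]}(S_{i-M})|\lesssim\Delta_p(M)\,\E f_{[i]}(S_{i-2M})
 \lesssim\Delta_p(M)\,\E f_{[i]}(S_i).
\]
The last bound holds because $f_{[i]}(s+s')\ge K^{-1}e^{-|s'|/\sqrt M}f_{[i]}(s)$, and
$\E_0e^{-|S_{2M}|/\sqrt M}$ is bounded below by Jensen's inequality. As $\Delta_p(M)$ is small, each
step changes the logarithm by $O(\Delta_p(M))$.

Starting from $i=k$, we reach an index $i\in[M,2M)$ in at most $n/M$ steps. Proposition \ref{be}
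applies to $S_i$, and also to the random walk $Y_i$. Therefore
\[
 |\E f_{[i]}(S_i)-\E f_{[i]}(Y_i)|\lesssim\Delta_2(M)\int|f_{[i]}'(s)|e^{-|s|/\sqrt{2M}}ds
 \lesssim\Delta_2(M)f_{[i]}(0)\lesssim\Delta_2(M)\,\E f_{[i]}(Y_i).
\]
Since $\E f_{[i]}(Y_i)=\E f(Y_k)$, the claim (\ref{soft}) follows.

We also note that, by (\ref{reg}), for $j=1,2$ and $0\le s'\le2(1+x)\sigma\sqrt n$,
\begin{equation}\label{wT}
 \tfrac12T(s')\le\E w_j(Y_n-s')=\int T(s)\,w_j'(s-s')\,ds\lesssim T(s').
\end{equation}

\emph{Step 3: small $\omega$.} Apply Proposition \ref{be} to the last $M$ summands. Since
$e^{-|s|/\sqrt M}\le2w_1(s)$,
\[
 \PP(S_n\ge y)=\E f_0(S_{n-M}-y)+O(\Delta_2(M))\,\E w_1(S_{n-M}-y),
\]
and the same holds for $Y$. Suppose that $\omega\le1$. Writing $f_0=(w_1+f_0)-w_1$, and using
(\ref{soft}) and (\ref{wT}), we get
\[
 |\PP(S_n\ge y)-T(y)|\lesssim\omega\,\E w_1(Y_{n-M}-y)\lesssim\omega\,\E w_1(Y_n-y)\lesssim\omega\,T(y).
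\]
This proves (\ref{goal}) when $\omega\le\omega_0$, for some constant $\omega_0>0$.

\emph{Step 4: $\omega>\omega_0$.} Constant factors can now be absorbed in $e^{C\omega}$. For the upper
bound,
\[
 \PP(S_n\ge y)\le2\,\E w_1(S_n-y)\lesssim e^{C\omega}T(y).
\]
For the lower bound let $y'=y+A\omega\sqrt M$, where $A$ is a large constant. We have
$\omega\sqrt M\lesssim(1+x)\sqrt n\,(\Delta_2(M)+\Delta_p(M))$. Hence $y'\le2(1+x)\sigma\sqrt n$ once
$M$ is large enough in terms of $A$. For all $s$,
\[
 w_1(s-y')\le\mathbf 1_{\{s\ge y\}}+2e^{-A\omega/4}w_2(s-y').
\]
By (\ref{soft}) and (\ref{wT}), with $C$ independent of $A$,
\[
 \PP(S_n\ge y)\ge\big(\tfrac12e^{-C\omega}-Ce^{(C-A/4)\omega}\big)T(y')\ge\tfrac14e^{-C\omega}T(y')
\]
if $A$ is large. Finally $T(y)\lesssim e^{A\omega/8}T(y')$ by (\ref{reg}). This proves (\ref{goal}).

\emph{Step 5: conclusion.} For $x\le1$, (\ref{mainineq}) follows from Proposition \ref{be}. For $x\ge1$
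and general $n$, put $n'=l_0\lfloor n/l_0\rfloor$. Then $\PP(S_n\ge y)$ lies between the two
probabilities $\PP(S_{n'}\ge y\pm l_0\|X_0\|_\infty)$. These correspond to values
$x'=x+O(n^{-1/2})$. Passing from $(n,x)$ to $(n',x')$ changes $\ln(1-\Phi(x))+nQ_p(x/\sqrt n)$ by
$O(t^{-1/2})$, so (\ref{mainineq}) follows. For the lower tail, consider $(-X_i)$.

By (\ref{varrate}), normalizing with $(\E S_n^2)^{1/2}$ changes the same expression by at most
\[
 \frac Ct\sum_l\min\{l,n\}\eta^*(l)\le C\sum_{l\le t}\frac lt\,\eta^*(l)+C(1+x)^2\sum_{l>t}\eta^*(l).
\]
By (\ref{star}) this is again dominated by the right-hand side of (\ref{mainineq}). \qed

\subsection{Proofs of Corollaries \ref{poly} and \ref{classical}}
For $p=\lceil2\beta\rceil+1$ we have $(p-2)/2<\beta\le(p-1)/2$, with equality exactly when $2\beta$ is
an integer. So $(\mathrm C_p)$ holds, and $\Delta_p(t)\lesssim t^{-\beta}$, with an additional factor
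$1+\ln t$ in the case of equality. Hence $(1+x)^2\Delta_p(t)\lesssim((1+x)/z_n)^{2\beta+2}$. If $p=2$
this also bounds $\Delta_2(t)$, and if $p\ge3$ then $\Delta_2(t)\lesssim t^{-1/2}$. This proves
Corollary \ref{poly}.

Under (\ref{c3}) we have $\Delta_2(t)\lesssim t^{-1/2}$. Corollary \ref{classical} is then the case $p=2$
of Theorem \ref{main}. \qed

\subsection{Proof of Theorem \ref{sharp}}
Let $(\xi_i)$ be i.i.d., with mean $0$, variance $1$ and density $\psi^2$, where $\psi\ge0$ is Lipschitz
and compactly supported. Let $h(u)=\cos(u+\pi/4)$. Given a set $\M$ of powers of two with
$\sum_{m\in\M}m^{-\beta}\le1/4$, define
\[
 U_{i,m}=\frac{\xi_{i-m}+\dots+\xi_{i-1}}{\sqrt m},\qquad
 d_{i,m}=\frac{h(U_{i,m})-\E h(U_{i,m})}{\sqrt m},\qquad
 X_i=\xi_i+\sum_{m\in\M}m^{-\beta}d_{i,m}.
\]
This sequence is bounded, centered and stationary.

\emph{Step 1: properties valid for every $\M$.} We have $\E d_{i,m}^2\le1/m$, and terms at distance at
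least $m$ are independent. So $\|\sum_{i=1}^nd_{i,m}\|_2\le\sqrt{2n}$, and
\begin{equation}\label{l2}
 \Big\|S_n-\sum_{i=1}^n\xi_i\Big\|_2\le\sqrt n/2 .
\end{equation}
The limit in (\ref{var}) exists when $\M$ is finite. By the uniform bound on each scale it exists in
general, and it is positive by (\ref{l2}).

Changing one $\xi_j$ changes $\sum_{i=1}^nd_{i,m}$ by at most $C\min\{n,m\}/m$, and at most $n+m$ indices
$j$ matter. The vector of these bounds has $\ell^2$-norm $O(\sqrt n)$. The bounded differences
inequality therefore gives
\begin{equation}\label{subg}
 \PP(S_n\ge x\sigma\sqrt n)\le e^{-c_1x^2},\qquad x\ge0 .
\end{equation}

To bound $\phi(k)$, fix two values of $(\xi_i)_{i<k}$ which agree for $0<i<k$. Given the first,
$(X_k,\dots,X_n)$ has density $\prod_i\psi^2(x_i-\mu_i)$, where $\mu_i=\sum_{m\in\M}m^{-\beta}d_{i,m}$ is
computed recursively from $\xi_j=x_j-\mu_j$, $k\le j<i$. Define $\mu_i'$ likewise from the second value.
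By induction, $|\mu_i-\mu_i'|\le\delta_i$ for all $(x_j)$, where $\delta_i=0$ for $i<k$ and
\[
 \delta_i=\sum_{m\in\M,\ m\ge i}2m^{-\beta-1/2}
 +\sum_{m\in\M}m^{-\beta}\,\frac1m\sum_{j=1}^m\delta_{i-j},\qquad i\ge k .
\]
Taking $\ell^2$-norms over $[k,n]$, we get $\|\delta\|_2\le2\sum_{m\ge k}m^{-\beta}+\|\delta\|_2/4$. So
$\|\delta\|_2\lesssim k^{-\beta}$. Now $\int\psi(x)\psi(x-s)dx\ge1-Cs^2$. By successive integration, the
Hellinger affinity of the two densities is at least $1-C\|\delta\|_2^2$. Their total variation distance
is thus $O(k^{-\beta})$, uniformly in $n$. Averaging over $\xi_1,\dots,\xi_{k-1}$ and over the second past
gives $\phi(k)=O(k^{-\beta})$.

\emph{Step 2: choice of $\M$.} Let $q=\lceil2\beta\rceil+2$. Put $\M(M)=\{M\}$ if $2\beta\notin\mathbf N$,
and $\M(M)=\{m:M^{2/3}\le m\le M\}$ otherwise. Define
\[
 w=\sum_{m\in\M(M)}m^{q/2-1-\beta},\qquad n=n(M)=\lfloor M^{q/2}/w\rfloor .
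\]
In the first case $n\sim M^{1+\beta}$, and in the second $n\asymp M^{1+\beta}/\ln M$. In both cases
$w\to\infty$ and $\sqrt{n/M}\asymp z_n$ as $M\to\infty$. We take $\M=\bigcup_\nu\M(M_\nu)$, where
$M_1<M_2<\cdots$ are chosen successively and increase fast enough.

Suppose that $M_1,\dots,M_{\nu-1}$ have been chosen. Let $S^0$ denote the sums of the process built from
these scales only. In this step, limits are taken as $M\to\infty$, and constants other than $t_0,c_0$ may
depend on $M_1,\dots,M_{\nu-1}$. Group the $\xi_i$ into consecutive blocks $B_j$ of a fixed length, so that
$S_n^0=\sum_ju_j(B_{j-1},B_j)$ with uniformly bounded $u_j$. For small complex $\lambda$ put
$\zeta_j=\E[\exp\{\lambda\sum_{i>j}u_i\}|B_j]$. If $|\zeta_j|\le2|\E\zeta_j|$, then
\[
 \zeta_{j-1}=\E\zeta_j+\E[(e^{\lambda u_j}-1)\zeta_j|B_{j-1}]=(1+O(|\lambda|))\,\E\zeta_j .
\]
By backward induction, $\zeta_j/\E\zeta_j$ and $\E\zeta_{j-1}/\E\zeta_j$ equal $1+O(|\lambda|)$, uniformly in
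$j$ and $n$. The same is true for $\E[\exp\{\lambda\sum_{i\le j}u_i\}|B_j]$. Write
$\E^\lambda V=\E[Ve^{\lambda S_n^0}]/\E e^{\lambda S_n^0}$. We draw three consequences.

(a) The function $\Lambda_0(\lambda)=\ln\E e^{\lambda S_n^0}$ is analytic and $O(n)$ in a fixed disc. Hence
$\Lambda_0^{(q)}=O(n)$ near $0$.

(b) For small real $\lambda$, the blocks form under $\E^\lambda$ a Markov chain whose transition densities,
relative to the original law of a block, are $1+O(\lambda)$. So two copies of the chain can be made to
coalesce with probability at least $1/2$ at each step. Let
$D=\sum_{m\in\M(M)}m^{-\beta}\sum_{i=1}^nd_{i,m}$. It depends on $O(n)$ blocks, and changing one block
changes it by $O(M^{-2\beta/3})$. By the coupling, the increments of its Doob martingale are also
$O(M^{-2\beta/3})$. The inequalities of Jensen and Azuma give, for $0\le\lambda\le M^{-1/2}$,
\[
 0\le\ln\E^\lambda e^{\lambda D}-\lambda\E^\lambda D\lesssim\lambda^2nM^{-4\beta/3}\lesssim M^{-\beta/3}.
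\]

(c) Let $m\in\M(M)$, $m<i\le n$ and $J=[i-m,i-1]$. Integrating out the blocks which do not meet $J$, we get
\[
 \E^\lambda h(U_{i,m})=\frac{\E[h(U_{i,m})e^{\lambda S^0_J}(1+O(|\lambda|))]}{\E[e^{\lambda S^0_J}(1+O(|\lambda|))]} .
\]
By the central limit theorem for finitely dependent sequences, $(U_{i,m},S_J^0/\sqrt m)$ converges in law to
a centered Gaussian pair. Its covariance $\varrho$ lies in $[1/2,3/2]$, by (\ref{l2}). All exponential moments
of $S_J^0/\sqrt m$ are bounded. Hence, uniformly in $i$, $m$ and complex $|t|\le2$,
\[
 F_{i,m}(t):=t\big(\E^{t/\sqrt m}h(U_{i,m})-\E h(U_{i,m})\big)\longrightarrow
 F(t):=e^{-1/2}\,t\,\big(h(\varrho t)-h(0)\big).
\]
By Cauchy's formula the $q$-th derivatives converge uniformly on $[0,1]$. No derivative of $h$ vanishes at $0$.
So there are $t_0\in(0,1]$ and $c_0>0$, depending only on $q$, such that $F^{(q)}$ has constant sign and
$|F^{(q)}|\ge2c_0$ on $[0,t_0]$.

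For $0\le\lambda\le M^{-1/2}$, the terms with $i\le m$ contribute $O(M^{-2\beta/3})$ to $\lambda D$. By (b),
uniformly in this range,
\begin{equation}\label{mgf}
 \ln\E e^{\lambda(S_n^0+D)}=\Lambda_0(\lambda)+\Lambda_1(\lambda)+o(1),\qquad
 \Lambda_1(\lambda)=\sum_{m\in\M(M)}m^{-\beta-1}\sum_{m<i\le n}F_{i,m}(\lambda\sqrt m).
\end{equation}
By (a), (c) and $w\to\infty$, we have for large $M$
\begin{equation}\label{deriv}
 |(\Lambda_0+\Lambda_1)^{(q)}(\lambda)|\ge c_0nw,\qquad0\le\lambda\le t_0/\sqrt M .
\end{equation}
Choose $M_\nu$ so large that (\ref{deriv}) holds and the error in (\ref{mgf}) is at most $1/\nu$. The later
scales change $S_{n(M_\nu)}$ by at most $n(M_\nu)M_{\nu+1}^{-1/3}$, and we require this to be at most $1/\nu$ too.

Fix $0<t\le t_0/(q+1)$. The mean value theorem for finite differences now gives, with $M=M_\nu$ and $n=n(M_\nu)$,
\begin{equation}\label{diff}
 \liminf_{\nu\to\infty}\bigg|\sum_{j=0}^q(-1)^j\binom qj\ln\E\exp\Big\{\frac{(j+1)tS_n}{\sqrt M}\Big\}\bigg|
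 \ge c_0t^q>0 .
\end{equation}

\emph{Step 3: contradiction.} Suppose that (\ref{exp}) holds uniformly on $[0,\delta z_n]$, with $Q$ as in the
theorem. Let $\lambda=(j+1)t/\sqrt M$ with $0\le j\le q$, and $v=\lambda\sigma\sqrt n\asymp tz_n$. Fix $t$ so
small that $v\le\min\{1,c_1\}\delta z_n/2$. In the identity
\[
 \E e^{\lambda S_n}=v\int e^{vx}\,\PP(S_n\ge x\sigma\sqrt n)\,dx,
\]
the part $x<0$ is at most $1$, and the part $x>\delta z_n$ tends to $0$ by (\ref{subg}).

On $[0,\delta z_n]$, the function $vx-x^2/2+nQ(x/\sqrt n)$ has second derivative $-1+o(1)$. It attains its
maximum at a point $v(1+o(1))$, and the maximum equals $nK(\lambda)\sim v^2/2$. Here $K(\lambda)$ is the maximum
of $\lambda\sigma u-u^2/2+Q(u)$ over $u$ near $0$. By the implicit function theorem, $K$ is $C^\infty$ near $0$.
Since $(1-\Phi(x))e^{x^2/2}$ is bounded and equivalent to $1/(x\sqrt{2\pi})$, Laplace's method gives
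\[
 \ln\E e^{\lambda S_n}=nK(\lambda)+o(1).
\]
The sum in (\ref{diff}) is therefore $O(nM^{-q/2})+o(1)=O(1/w)+o(1)$, which tends to $0$. This contradicts
(\ref{diff}). \qed

\subsection{Proof of Theorem \ref{quant}}
By Corollary \ref{classical} and Proposition \ref{be}, the logarithm of
$\PP(S_n\ge x\sigma\sqrt n)/(1-\Phi(x))$ is $O((1+|x|^3)/\sqrt n)$ for $-1\le x\le c\sqrt n$. For
$0\le z\le c'\sqrt n$ put $x_\pm=z\pm A(1+z^2)/\sqrt n$. Given $A$, take $c'$ small and $n$ large, so that
$|x_\pm-z|\le(1+z)/2$ and $x_+\le c\sqrt n$. On $[x_-,x_+]$, the derivative of $-\ln(1-\Phi)$ is at least an
absolute positive constant times $1+z$. So for $A$ large enough,
\[
 \PP(S_n\ge x_+\sigma\sqrt n)<1-\Phi(z)<\PP(S_n\ge x_-\sigma\sqrt n).
\]
Hence the quantile of order $\Phi(z)$ lies in $[x_-\sigma\sqrt n,x_+\sigma\sqrt n]$. Negative values of $z$ are
treated with the lower tail. If $|Z|>c'\sqrt n$, or if $n$ is bounded, the claim follows from
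$|\widehat S_n|\le n\|X_0\|_\infty$. \qed

\subsection{Proof of Proposition \ref{chains}}
We bound $\phi$ by a block coupling, in the spirit of \cite{BFG99,JOP12,GT22}. Start two chains from arbitrary
pasts and make successive attempts. At stage $j=0,1,\dots$ of an attempt, couple the next $2^j$ symbols
maximally. If they agree, go to stage $j+1$. Otherwise the attempt fails and a new one starts.

At stage $j$ the last $2^j-1$ symbols agree. Since $\inf\pi>0$, multiplying Hellinger affinities shows that the
stage fails with conditional probability at most
\[
 q_j=\min\big\{1-(\inf\pi)^{2^j},\ C2^{j/2}v_{2^j-1}\big\}.
\]
In both cases of the proposition $\sum_jq_j<\infty$. So each attempt fails with conditional probability at most
$\vartheta=1-\prod_j(1-q_j)<1$. An attempt which fails at stage $j$ uses fewer than $2^{j+1}$ symbols. If the
chains differ at some time $\ge k$ and exactly $i$ attempts fail, then one of these uses at least $k/i$ symbols.
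Hence
\[
 \phi(k)\le\sum_{i\ge1}i\,\vartheta^{i-1}\sum_{j:\,2^{j+1}>k/i}q_j .
\]
In case [i] this gives $\sum_k\phi(k)/\sqrt k\lesssim\sum_j2^jv_{2^j-1}<\infty$, so (\ref{c3}) holds. In case [ii]
it gives $\phi(k)=O(k^{1/2-\alpha})$, so $\eta(k)=O(k^{1/2-\alpha})$. \qed

\end{document}
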